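# Sharp Rates for Output Embedding Learning with Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output Embedding Learning (OEL) predicts a structured output through a $p$-dimensional code, trained on a weighted sum of a regression error and a reconstruction error. Its known guarantee concerns orthogonal projections, and has an approximation term $p^{-(r-1)/2}$ when the output covariance has eigenvalues $O(j^{-r})$, $r>1$. We determine what the same objective achieves, at the population level, when the encoder and the regressor are arbitrary and the decoder is any 1-Lipschitz map. For bounded kernel losses on finite output sets, and with the best weight, the worst-case excess risk has exact order $(p\log p)^{-(r-1)/3}$. If only the regression function has a decaying spectrum, it does not tend to zero at all. For $r\ge 3/2$ we also find the rate, up to logarithms, for every number $D$ of outputs above a fixed polynomial in $p$. In this range nonlinearity improves on the linear bound by a factor of about $p^{1/4}$ at best, and the gain vanishes when $\log D$ reaches $p$. The lower bounds hold for every weight and every global minimizer, on problems that linear OEL solves exactly.

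## 1 INTRODUCTION

Many structured prediction methods encode the output as a short vector, regress this vector on the input, and decode the result. The code can be trained together with the regressor, so that it is both easy to predict and easy to decode. This has been done with linear maps (Chen and Lin, 2012) and with neural networks (Girdhar et al., 2016; Yeh et al., 2017).

Brogat-Motte et al. (2020) formulated the idea for kernel losses under the name Output Embedding Learning. Their objective allows general encoders and decoders, and its reconstruction term is meant to keep the regression calibrated with the target loss. Their analysis covers orthogonal projections of rank $p$, with an approximation term of order $p^{-(r-1)/2}$ under eigenvalue decay $j^{-r}$. The natural way to improve this term within their framework is to let the maps be nonlinear.

The later guarantees of Brogat-Motte et al. (2022) and El Ahmad et al. (2024) again concern orthogonal projections. Jarrett and van der Schaar (2020) prove stability for linear target-embedding autoencoders, with a prediction loss measured after decoding. For joint-embedding architectures, which have no reconstruction term, recent work observes that squared latent prediction averages over modes (Dinh and Vo, 2026; Huang, 2026) and can fail at every global optimum (arXiv:2612.26987). To our knowledge, no rate in $p$, upper or lower, was known for the nonlinear OEL objective.

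We study the population objective with 1-Lipschitz decoders, a bounded output kernel and at most $D$ outputs. There are three contributions.

- When the output covariance has decay $j^{-r}$ and $D$ is unrestricted, the worst-case excess risk under the best weight has exact order $(p\log p)^{-(r-1)/3}$. The guarantee of linear OEL therefore does not extend to the general objective.
- For $r\ge3/2$, large $p$ and $D\ge p^{C}$, with $C$ an absolute constant, we give the rate as a function of $(p,D)$, up to powers of $\log p$. It crosses the linear bound at $\log D\approx p$.
- If decay is assumed only for the regression function, which is enough for linear OEL, the worst-case excess risk stays above a constant for all $p\ge4$. A regression function of rank two suffices.

## 2 NONLINEAR OUTPUT EMBEDDING LEARNING

**Notations:** The output set $\mathcal Y$ is finite. The embedding $\psi:\mathcal Y\to\mathcal H_y$ satisfies $\|\psi(y)\|\le1$, and its values span the Hilbert space $\mathcal H_y$. A *problem* consists of $\mathcal X,\mathcal Y,\psi$ and a law of $(X,Y)$. We write $\|\cdot\|_2$ for the $L^2$ norm under this law, and $\mu_j(A)$ for the $j$-th largest eigenvalue of $A$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $r,\Omega,c$ of Assumption 1.

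### 2.1 The objective

The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal R(f)=\mathbb E\|\psi(f(X))-\psi(Y)\|^2$. Let $d(z)$ be an output whose embedding is nearest to $z$, and let $h^*_\psi(x)=\mathbb E[\psi(Y)\mid X=x]$. Then $f^*=d\circ h^*_\psi$ minimizes the risk.

OEL learns a triple $\theta=(h,g,\tilde g)$: a regressor $h:\mathcal X\to\mathbb R^p$, an encoder $g:\mathcal Y\to\mathbb R^p$ and a decoder $\tilde g:\mathbb R^p\to\mathcal H_y$. For a weight $\gamma\in(0,1)$ it minimizes

$$F(\theta)=\frac{\mathbb E\|h(X)-g(Y)\|^2}{1-\gamma}+\frac{\mathbb E\|\tilde g(g(Y))-\psi(Y)\|^2}{\gamma}.\tag{1}$$

This is Eq. (3) of Brogat-Motte et al. (2020) divided by $\gamma(1-\gamma)$. The excess risk of a triple is $\mathcal E(\theta)=\mathcal R(d\circ\tilde g\circ h)-\mathcal R(f^*)$.

*Linear OEL* restricts (1) to $g=G\psi$ and $\tilde g=G^*$ with $GG^*=I$. For $\gamma=c/(1+c)$ with $c\le1$, it projects $h^*_\psi$ on the $p$ leading eigenvectors of

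$$M_c=c\,\mathbb E[h^*_\psi(X)\otimes h^*_\psi(X)]+(1-c)V,\qquad V=\mathbb E[\psi(Y)\otimes\psi(Y)].$$

Its population excess risk is $O\big((\sum_{j>p}\mu_j(M_c))^{1/2}\big)$ (Brogat-Motte et al., 2020). By Jensen's inequality, $M_1\preceq M_c\preceq V$.

### 2.2 Lipschitz decoders

Some constraint on the scale of the code is necessary. Otherwise one can shrink an injective $g$ towards $0$, decode it exactly, and make $F$ arbitrarily small whatever the prediction is.

We require only that **$\tilde g$ be 1-Lipschitz**, and leave $g$ and $h$ unrestricted. This class contains linear OEL. Any other bound on the Lipschitz constant amounts to rescaling the code and changing $\gamma$, so it is covered as well.

We call $\theta$ an *$\varepsilon$-minimizer* if $F(\theta)\le\inf F+\varepsilon^2$, where the infimum is over this class.

## 3 THEORETICAL ANALYSIS

We first remove the constraint on the dimension. For $v:\mathcal X\to\mathcal H_y$ and $u:\mathcal Y\to\mathcal H_y$, set

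$$Q(v,u)=\frac{\mathbb E\|v(X)-u(Y)\|^2}{1-\gamma}+\frac{\mathbb E\|u(Y)-\psi(Y)\|^2}{\gamma}.$$

To a triple $\theta$ we always associate $v=\tilde g\circ h$ and $u=\tilde g\circ g$. The Lipschitz condition gives $F(\theta)\ge Q(v,u)$. Define the averaging operator $Tf=\mathbb E[\,\mathbb E[f(Y)\mid X]\mid Y]$, and

$$u_\gamma=(1-\gamma)\sum_{j\ge0}\gamma^jT^j\psi,\qquad v_\gamma=\mathbb E[u_\gamma(Y)\mid X].$$

On outputs of probability zero put $u_\gamma=\psi$. This resolvent is familiar from label propagation (Zhou et al., 2004).

**Lemma 3.1.** *The pair $(v_\gamma,u_\gamma)$ minimizes $Q$, with value $Q^*\le1$. For all $(v,u)$,*

$$Q(v,u)-Q^*\ge\max\{\|v-v_\gamma\|_2^2,\ \|u-u_\gamma\|_2^2/\gamma\}.\tag{2}$$

*Every $\varepsilon$-minimizer satisfies*

$$\tfrac14\mathcal E(\theta)\le\|v-h^*_\psi\|_2\le2\gamma+\varepsilon+(\inf F-Q^*)^{1/2}.\tag{3}$$

To bound the last term we use the upper half of the spectral assumption of Brogat-Motte et al. (2020). Remark 3.2 treats the lower half.

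**Assumption 1.** *For given $r>1$, $\Omega>0$ and $c\in[0,1]$, we have $\mu_j(M_c)\le\Omega j^{-r}$ for all $j$.*

Let $\mathcal P_c(D)$ be the class of problems that satisfy Assumption 1 and have $|\mathcal Y|\le D$, where $2\le D\le\infty$. On this class linear OEL has excess risk $\lesssim p^{-(r-1)/2}$.

**Theorem 3.2 (Excess-risk bound).** *Let $c<1$, $p\ge2$ and $\gamma\le1/2$. For every problem in $\mathcal P_c(D)$, every $\varepsilon$-minimizer satisfies*

$$\mathcal E(\theta)\le 4\|v-h^*_\psi\|_2\lesssim\gamma+\varepsilon+\mathsf b,$$

*where $\mathsf b$ may be any of the following:*

- *(a) $\gamma^{-1/2}\big(p\log(1/\gamma)\big)^{-(r-1)/2}$;*
- *(b) $D^{1/(p-l)}\,l^{-(r-1)/2}$, for any integer $1\le l<p$;*
- *(c) $(\log D/p)^{1/4}\,p^{-(r-1)/2}$, provided $\log D\le p$.*

Bound (a) asks for a large weight and the term $\gamma$ asks for a small one. The next theorem shows that this conflict is real: one problem defeats all weights at once.

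**Theorem 3.3 (Lower bound).** *There are absolute constants $\kappa\in(0,1)$ and $C>1$ with the following property. Let $p\ge4$ and $s,\rho>0$, and suppose that one of two conditions holds.*

- *(I) $s\le\rho$ and $\rho^3\le\kappa s^2$. In this case put $D=(C\rho/s)^p$ and $k_0=Cp\log(2\rho/s)$.*
- *(II) For some $D$ with $p^C\le D\le e^p$,*
$$s\le\kappa\Big(\frac{\log D}{p}\Big)^{1/4}(\log p)^{-3/2},\qquad\rho=\frac s{10}\Big(\frac{\log D}{p\log p}\Big)^{1/4}.$$
*In this case put $k_0=Cp\log p$.*

*Then there is a problem with three inputs and at most $D$ outputs such that:*

1. *$M_1$ has rank two, and for some $k\le k_0$ the operator $V$ has rank $k+2$ and $\mu_3(V)\le s^2/k$;*
2. *linear OEL has zero excess risk for every $c\in[0,1]$;*
3. *for every $\gamma\in(0,1)$, every $\kappa\rho$-minimizer has $\mathcal E(\theta)\ge\rho/32$.*

By (3), the lower bound also applies to $\|v-h^*_\psi\|_2$, which is the quantity bounded in the main theorem of Brogat-Motte et al. (2020).

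To combine the two theorems, let an oracle choose both the weight and the minimizer:

$$\mathcal E^\star_c(p,D)=\sup_{\mathcal P_c(D)}\ \inf_{0<\gamma<1}\ \lim_{\varepsilon\downarrow0}\ \inf\{\mathcal E(\theta):\theta\text{ is an }\varepsilon\text{-minimizer}\}.$$

**Corollary 3.4 (Sharp rates).** *There is an absolute constant $p_0$ such that the following hold.*

*(i) If $c<1$ and $p\ge4$, then $\mathcal E_c^\star(p,\infty)\asymp(p\log p)^{-(r-1)/3}$.*

*(ii) Let $c<1$, $p\ge p_0$ and $D\ge p^C$. If $r<3/2$, assume also that $\log D\ge p^{3-2r}$. Then, up to constants and powers of $\log p$,*

$$\mathcal E^\star_c(p,D)\ \approx\ \min\Big\{p^{-(r-1)/3},\ \ p^{-(r-1)/2}\,D^{1/p}\min\big(1,\tfrac{\log D}{p}\big)^{1/4}\Big\}.$$

*(iii) If $c=1$ and $p\ge4$, then $\mathcal E^\star_1(p,C^p)\gtrsim1$.*

The upper bounds need no oracle. They hold for all minimizers, with a weight that depends only on $(p,D,r)$. Table 1 lists some cases.

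| Number of outputs $D$ | Worst-case excess risk |
|---|---|
| $p^C$ | $p^{-(r-1)/2-1/4}$ |
| $e^p$ | $p^{-(r-1)/2}$ (the linear bound) |
| $p^{\alpha p}$, $0<\alpha\le(r-1)/6$ | $p^{-(r-1)/2+\alpha}$ |
| unrestricted | $p^{-(r-1)/3}$ |

*Table 1: Rates of nonlinear OEL for $c<1$ and $r\ge3/2$, up to logarithms.*

**Remark 3.1 (The loss comes from the decoder).** Keep $g$ arbitrary, but restrict $\tilde g$ to affine contractions. Let $\tau_p=\sum_{j>p}\mu_j(V)$. Projecting $(v_\gamma,u_\gamma)$ on the $p$ leading eigenvectors of $V$ shows that a minimizer has $F-Q^*\le\tau_p/\gamma$. It also has $h=\mathbb E[g(Y)\mid X]$, hence $v=\mathbb E[u(Y)\mid X]$. So (2) gives $\|v-h^*_\psi\|_2\le2\gamma+\sqrt{\tau_p}$, and for $c<1$ the linear rate returns as $\gamma\to0$.

**Remark 3.2 (The other assumptions of the linear theory).** Our example has finitely many inputs, so $h^*_\psi$ lies in the hypothesis space of any strictly positive definite input kernel. For finite $\mathcal Y$, a bound $\mu_j(M_c)\gtrsim j^{-r}$ can hold only for $j\le\dim\mathcal H_y$, and this can be arranged.

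Take an orthonormal basis $(f_j)$ of $\mathcal H_y$. Add outputs with embeddings $f_j/10$, each the deterministic output of a new input. Give these inputs probabilities proportional to $j^{-r}$, with total mass $1/2$. Then $\mu_j(M_1)\gtrsim j^{-r}$, and upper bounds of this order persist by Weyl's inequality. Far-apart codes for the new outputs contribute nothing to $F$. The proof of conclusion 3 therefore goes through with halved constants.

**Remark 3.3 (Empirical minimizers).** Estimate the two terms of (1) from $n$ labeled pairs and $m$ outputs. In the example every atom has probability at least $1/(16D)$, and $\inf F\le2$. Suppose $n,m\ge C'D\rho^{-4}\log(D/\delta)$, with $C'$ a large absolute constant. By Chernoff's bound, with probability $1-\delta$ all empirical frequencies are within a factor $1\pm\kappa^2\rho^2/8$ of the true ones. The empirical objective is then within the same factor of $F$, for all $\theta$ and $\gamma$. So every empirical minimizer is a $\kappa\rho$-minimizer, and conclusion 3 holds however $\gamma$ is selected from the data.

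## 4 THE HARD PROBLEM

Let $\mathcal H_y=\operatorname{span}(e_0,e_1)\oplus\mathbb R^k$, with $e_0,e_1$ orthonormal. Let $\xi_1,\dots,\xi_N$ be nearly orthogonal unit vectors of $\mathbb R^k$ (Lemma 5.3). The inputs $x_0,x_+,x_-$ have probabilities $\frac12,\frac14,\frac14$. Table 2 describes the $N+7$ outputs.

| Output | Embedding $\psi$ | Conditional probability |
|---|---|---|
| $Z$ | $0$ | $1/2$ given $x_0$ |
| $B$ | $\sqrt{1-\rho^2}\,e_0+\rho e_1$ | $1/4$ given $x_0$ |
| $A_i$ | $\sqrt{1-s^2}\,e_0+s\xi_i$ | $1/(4N)$ given $x_0$ |
| $y_\pm$ | $\frac12e_0+(\frac38\rho\pm\frac14)e_1$ | $0$ |
| $o_\pm$ | $-\frac12e_0\pm\frac12e_1$ | $3/4$ given $x_\pm$, $1/4$ given $x_\mp$ |
| $o_0$ | $-\frac12e_0-\frac14\rho e_1$ | $0$ |

*Table 2: The problem of Theorem 3.3.*

A large weight fails at $x_+$. It pulls the codes of $o_+$ and $o_-$ together, and the prediction crosses the boundary between $o_+$ and $o_0$.

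A small weight fails at $x_0$. The many outputs $A_i$ must now be reconstructed, so their codes are separated. In dimension $p$ this forces them into a cloud wider than the original one. Very little of the cloud lies near its centre, so the centre can be cleared at almost no cost, and it is the cheapest place for the code of $B$. The mean code is then nearly the midpoint of $g(Z)$ and $g(B)$. The Lipschitz constraint between these two codes is nearly tight, so their midpoint decodes to about $\psi(B)/2$. The predictor behaves as if every $A_i$ were $B$.

The proof does not require knowing the optimal packing. It compares any triple with a reference triple built from that packing, whose unknown cost cancels.

## 5 CONCLUSION

With Lipschitz decoders, minimizing the OEL objective improves on the linear bound when $\log|\mathcal Y|\ll p$. On very large output sets it can be polynomially worse, and the guarantee under decay of the regression function alone is lost.

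The lower bounds concern objective (1). They say nothing about losses measured after decoding, or about decoder classes too small to contain our reference triple. We have not determined the logarithmic factors in Corollary 3.4(ii). We also have no matching lower bound when $D<p^C$, or when $r<3/2$ and $\log D<p^{3-2r}$.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alché-Buc. Learning output embeddings in structured prediction. arXiv:2007.14703, 2020.
- L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alché-Buc. Vector-valued least-squares regression under output regularity assumptions. *JMLR*, 2022.
- Y.-N. Chen and H.-T. Lin. Feature-aware label space dimension reduction for multi-label classification. *NIPS*, 2012.
- A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.
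- H. Cohn and Y. Zhao. Sphere packing bounds via spherical codes. *Duke Math. J.*, 2014.
- A. T. D. Dinh and K. N. H. Vo. The JEPA paradox in language: the geometry of linguistic alternatives. arXiv:2607.23531, 2026.
- T. El Ahmad, L. Brogat-Motte, P. Laforgue and F. d'Alché-Buc. Sketch in, sketch out: accelerating both learning and inference for structured prediction with kernels. *AISTATS*, 2024.
- R. Girdhar, D. Fouhey, M. Rodriguez and A. Gupta. Learning a predictable and generative vector representation for objects. *ECCV*, 2016.
- Y. Huang. Gaussian joint embeddings for self-supervised representation learning. arXiv:2603.26799, 2026.
- D. Jarrett and M. van der Schaar. Target-embedding autoencoders for supervised representation learning. *ICLR*, 2020.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.
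- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- C.-K. Yeh, W.-C. Wu, W.-J. Ko and Y.-C. F. Wang. Learning deep latent spaces for multi-label classification. *AAAI*, 2017.
- D. Zhou, O. Bousquet, T. N. Lal, J. Weston and B. Schölkopf. Learning with local and global consistency. *NIPS 16*, 2004.
- Why JEPA and LeJEPA can fail at every global optimum: a mathematical impossibility result for predictive representation learning. arXiv:2612.26987, 2026.

## Supplementary Materials

Subsection 5.1 states the classical results we use and defines the parameters of the hard problem. Subsection 5.2 proves the lemmas. Subsection 5.3 proves the two theorems and the corollary.

### 5.1 Notations and definitions

A set is *$\Delta$-separated* if its pairwise distances are at least $\Delta$. We write $\tau_l=\sum_{j>l}\mu_j(V)$. We use three classical results.

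- **Kirszbraun (1934).** A 1-Lipschitz map from a subset of $\mathbb R^p$ to a Hilbert space has a 1-Lipschitz extension to $\mathbb R^p$.
- **Johnson and Lindenstrauss (1984).** There is an absolute constant $C_1$ with the following property. If $0<\alpha\le1$ and $q\ge C_1\alpha^{-2}\log D$, any $D$ points of a Hilbert space can be mapped to $\mathbb R^q$ so that each squared distance is multiplied by a factor in $[1,1+\alpha]$.
- **Kabatiansky and Levenshtein (1978)**, as stated in the appendix of Cohn and Zhao (2014). Let $t_j$ be the largest root of the Gegenbauer polynomial $C_j^{p/2-1}$. A set of unit vectors of $\mathbb R^p$ with pairwise inner products at most $t_j$ has at most $4\binom{j+p-2}{j}/(1-t_{j+1})$ elements.

Cohen et al. (2022) combine the first two results with nets to build stable decoders for reconstruction. Our upper bounds borrow that idea.

Let $K$ be a large absolute constant, fixed in Lemma 5.5. Given $p\ge4$, numbers $s,\rho>0$ and $\sigma\ge2\rho$, and a power of two $N$, put

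$$R^2=s^2+\sigma^2,\quad R_0^2=s^2+2\rho^2,\quad\beta=\frac{\rho^2}{K\sigma^2},\quad\eta=\frac{\rho^2}{KR^2},\quad\Delta^2=2(1+\eta)s^2.$$

Let $\mathcal S=\{z\in\mathbb R^{p-1}:R_0\le\|z\|\le R\}$. The parameters are *admissible* if:

- **(H1)** for any set of fewer than $N$ points of $\mathcal S$, some point of $\mathcal S$ is at distance at least $\Delta$ from all of them;
- **(H2)** every $\Delta$-separated subset of $\{z\in\mathbb R^{p-1}:\|z\|<R_0\}$ has at most $\beta N$ points;
- **(H3)** $N\ge3/\eta$ and $K\sigma^3\le\beta\eta^2s^2$.

By definition, $\eta\le\beta\le1/K$ and $\eta s^2\le\eta R^2=\beta\sigma^2=\rho^2/K$. So (H3) gives $K\sigma\le\eta$. It follows that $R^2=\beta\sigma^2/\eta\le\eta$, and (H3) also gives $R^4=\beta^2\sigma^4/\eta^2\le\beta^2\sigma s^2$. We record

$$K\sigma\le\eta,\qquad R^2\le1/K,\qquad R^4\le\rho^2/K,\qquad R^2\le\beta\sqrt\eta\,s.\tag{4}$$

### 5.2 Lemmas

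**Proof of Lemma 3.1.** The functional $Q$ is a convex quadratic. Its stationarity equations are $v=\mathbb E[u\mid X]$ and $u=(1-\gamma)\psi+\gamma\mathbb E[v\mid Y]$, and $(v_\gamma,u_\gamma)$ solves them. Also $Q^*\le Q(0,(1-\gamma)\psi)=\|\psi\|_2^2\le1$.

With $v'=v-v_\gamma$ and $u'=u-u_\gamma$,

$$Q(v,u)-Q^*=\frac{\|v'-u'\|_2^2}{1-\gamma}+\frac{\|u'\|_2^2}{\gamma}.$$

This gives (2), because $\|a+b\|^2\le\|a\|^2/(1-\gamma)+\|b\|^2/\gamma$.

The values of $u_\gamma$ are averages of values of $\psi$. Hence

$$\|v_\gamma-h^*_\psi\|_2\le\|u_\gamma-\psi\|_2=\gamma\|Tu_\gamma-\psi\|_2\le2\gamma.$$

Together with (2) and $F\ge Q$, this proves the second inequality of (3).

The first is the usual comparison inequality. If $\hat y=d(v(x))$ and $y^*=f^*(x)$, the conditional excess risk at $x$ is

$$\|\psi(\hat y)-h^*_\psi(x)\|^2-\|\psi(y^*)-h^*_\psi(x)\|^2\le2\langle v(x)-h^*_\psi(x),\psi(\hat y)-\psi(y^*)\rangle\le4\|v(x)-h^*_\psi(x)\|.\qquad\square$$

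The next two lemmas produce triples with a small objective. We say that a map $g_2$ on $\mathcal Y$ *dominates* a map $w$ if $\|g_2(y)-g_2(y')\|\ge\|w(y)-w(y')\|$ for all $y,y'$.

**Lemma 5.1 (Splitting the code).** *Let $\Pi$ be an orthogonal projection of rank at most $l<p$, and let $\Pi^\perp=I-\Pi$. If $g_2:\mathcal Y\to\mathbb R^{p-l}$ dominates $w:\mathcal Y\to\ker\Pi$, then*

$$\inf F-Q^*\le\frac{\|g_2\|_2^2}{1-\gamma}+\frac{\|w-\Pi^\perp\psi\|_2^2}{\gamma}.$$

*Proof.* Identify the range of $\Pi$ with a subspace of $\mathbb R^l$. Extend $g_2(y)\mapsto w(y)$ to a 1-Lipschitz map $\tilde g_2:\mathbb R^{p-l}\to\ker\Pi$. Take $g=(\Pi u_\gamma,g_2)$, $h=(\Pi v_\gamma,0)$ and $\tilde g(z_1,z_2)=\Pi z_1+\tilde g_2(z_2)$. This decoder is 1-Lipschitz by orthogonality. The first block contributes at most $Q(v_\gamma,u_\gamma)$ to $F$, and the second contributes the stated terms. $\square$

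**Lemma 5.2 (Packing at all scales).** *Let $t:\mathcal Y\to\{0\}\cup\{4^j:j\in\mathbb Z\}$. Suppose that $\|w(y)\|\le t(y)$ for all $y$, and that $w$ takes at most $M$ values on each level set of $t$. Then some $g_2:\mathcal Y\to\mathbb R^q$ dominates $w$ and satisfies $\|g_2(y)\|\le8M^{1/q}t(y)$.*

*Proof.* Let $a=2M^{1/q}$. By a volume comparison, a ball of radius $a$ contains a 2-separated set of at least $M$ points. Centre the ball at distance $3a$ from the origin, so that these points have norms in $[2a,4a]$. On each level set, assign distinct points to distinct values of $w$, and let $g_2(y)$ be $t(y)$ times the assigned point.

Two codes at level $t$ with different values of $w$ are at distance at least $2t$. Codes at levels $t$ and $t'\le t/4$ are at distance at least $2at-4at'\ge at\ge2t$. In both cases the values of $w$ differ by at most $2t$. $\square$

For the lower bound we need nearly orthogonal vectors and a limit on how many of them fit in $\mathbb R^p$. The first construction is a random small-bias set (Alon and Roichman, 1994).

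**Lemma 5.3.** *Let $0<\eta\le1$ and let $N\ge3/\eta$ be a power of two. For some $k\le\lceil8\eta^{-2}\log(4N)\rceil$ there are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^k$ with*

$$\sum_i\xi_i=0,\qquad\frac1N\sum_i\xi_i\otimes\xi_i=\frac Ik,\qquad|\langle\xi_i,\xi_j\rangle|\le\eta\quad(i\ne j).$$

*Proof.* Let $k$ be the smaller of the stated bound and $N-1$. Draw $k$ nontrivial characters of the group $\mathbb F_2^{\log_2N}$ without replacement. Let $\xi_i$ list their values at the $i$-th group element, divided by $\sqrt k$. The two identities follow from orthogonality of characters.

An inner product $\langle\xi_i,\xi_j\rangle$ is the sample mean of the characters at a nonzero element. Its expectation is $-1/(N-1)\ge-\eta/2$, and there is no deviation if $k=N-1$. Otherwise, Hoeffding's inequality bounds the probability of a deviation above $\eta/2$ by $2e^{-k\eta^2/8}\le1/(2N)$. A union bound over the $N-1$ nonzero elements concludes. $\square$

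**Lemma 5.4.** *If $p\ge50$ and $0<t\le1/20$, a set of unit vectors of $\mathbb R^p$ with pairwise inner products at most $t$ has at most $8p^{2+6pt^2}$ elements.*

*Proof.* The root $t_j$ is the top eigenvalue of the $j\times j$ Jacobi matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{j-1}$, where

$$b_i^2=\frac{i(i+p-3)}{(2i+p-2)(2i+p-4)}\in\Big[\frac i{6p},\frac ip\Big]\qquad(1\le i\le p).$$

Take $j=1+\lceil6pt^2\rceil$, so that $j\le p/16$. Then $t_j\ge b_{j-1}\ge t$ and $t_{j+1}\le2\sqrt{j/p}\le1/2$. The Kabatiansky–Levenshtein bound is at most $8p^j$. $\square$

The following lemma is the main step.

**Lemma 5.5 (Every weight fails).** *Let $K$ be a large enough absolute constant. Take admissible parameters, and build the problem of Table 2 from the vectors of Lemma 5.3. Then for every $\gamma\in(0,1)$, every $(\rho/K)$-minimizer has $\mathcal E(\theta)\ge\rho/32$.*

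*Proof.* In this proof $O(\cdot)$ hides absolute constants that do not depend on $K$. The subscript 1 refers to the law conditioned on $X=x_0$, and the subscript 2 to the law conditioned on $X\ne x_0$. Thus $F=(F_1+F_2)/2$, and Lemma 3.1 applies to each part. We have

$$h^*_\psi(x_0)=\tfrac14\big(\psi(B)+\sqrt{1-s^2}\,e_0\big),\qquad h^*_\psi(x_\pm)=-\tfrac12e_0\pm\tfrac14e_1.$$

On the first part, $u_\gamma=(1-\gamma)\psi+\gamma h^*_\psi(x_0)$. On the second part, $T$ multiplies odd functions by $1/4$, so

$$u_\gamma(o_\pm)=-\tfrac12e_0\pm\tfrac\chi2e_1,\qquad v_\gamma(x_\pm)=-\tfrac12e_0\pm\tfrac\chi4e_1,\qquad\chi=\frac{1-\gamma}{1-\gamma/4}\le1-\tfrac34\gamma.$$

By Lemma 5.3 and (4), for $i\ne j$,

$$2(1-\eta)s^2\le\|\psi(A_i)-\psi(A_j)\|^2\le\Delta^2,\qquad\|\psi(A_i)-\psi(B)\|^2\le s^2+\rho^2+R^4\le R_0^2.\tag{5}$$

**[An identity for $F_1$]** For a map $f$ on the outputs, write

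$$\bar f=\frac1N\sum_if(A_i),\qquad\operatorname{var}(f)=\frac1N\sum_i\|f(A_i)-\bar f\|^2,\qquad\Phi(f)=\operatorname{var}(f)+\tfrac12\|f(B)-\bar f\|^2.$$

Expressing the variance through pairwise distances gives

$$8\,\mathbb E_1\|f-\mathbb E_1f\|^2=\|f(B)-f(Z)\|^2+\frac1N\sum_i\|f(A_i)-f(Z)\|^2+\Phi(f).\tag{6}$$

For a triple $\theta$, define the slack $S(y)=\|g(y)-g(Z)\|^2-\|u(y)-u(Z)\|^2\ge0$. Applying (6) to $g$ and to $u$, we get

$$8(1-\gamma)\big[F_1(\theta)-Q_1(\mathbb E_1u,u)\big]=8\|h(x_0)-\mathbb E_1g\|^2+S(B)+\bar S+\Phi(g)-\Phi(u).\tag{7}$$

**[A reference triple]** Let $W$ be the minimum of $\frac1N\sum_i\|z_i\|^2$ over $\Delta$-separated points $z_1,\dots,z_N\in\mathcal S$. By (H1) and compactness it is attained, and $W\le R^2$. With minimizing points, define codes in $\mathbb R\times\mathbb R^{p-1}$ by

$$g^\circ(Z)=0,\quad g^\circ(B)=(1-\gamma)(1,0),\quad g^\circ(A_i)=(1-\gamma)\big(\sqrt{1-\|z_i\|^2},\,z_i\big),\quad g^\circ(o_\pm)=(10\pm\tfrac\chi2,\,0).$$

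By (5), the map $g^\circ(y)\mapsto u_\gamma(y)$ is 1-Lipschitz on these codes. Let $\tilde g^\circ$ be a Kirszbraun extension, and let $h^\circ=\mathbb E[g^\circ\mid X]$. The codes of the three remaining outputs do not affect $F$.

This triple $\theta^\circ$ has $F_2(\theta^\circ)=Q_2^*$, and its slack vanishes at $B$ and at every $A_i$. So (7) gives

$$8(1-\gamma)\big[F_1(\theta^\circ)-Q_1^*\big]=\Phi(g^\circ)-\Phi(u_\gamma).\tag{8}$$

Moreover,

$$\Phi(g^\circ)\le\frac1N\sum_i\|g^\circ(A_i)-g^\circ(B)\|^2\le(1-\gamma)^2(W+R^4),\qquad(1-\gamma)^2s^2\le\Phi(u_\gamma)\le R^2.\tag{9}$$

Thus $F_1(\theta^\circ)-Q_1^*\le(\sigma^2+R^4)/8\le\sigma^2/4$. Now let $\theta$ be a $(\rho/K)$-minimizer. Comparing it with $\theta^\circ$ gives

$$\big[F_1(\theta)-Q_1^*\big]+\big[F_2(\theta)-Q_2^*\big]\le F_1(\theta^\circ)-Q_1^*+2\rho^2/K^2\le\sigma^2/2,\tag{10}$$

and both brackets on the left are nonnegative.

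**[Large weights: $\gamma>K\sigma$]** By (2) and (10), $\|v(x_+)-v_\gamma(x_+)\|\le\sigma$. Therefore

$$\langle v(x_+),e_1\rangle\le\tfrac14-\tfrac3{16}K\sigma+\sigma<\tfrac14-\tfrac\rho8.$$

So $v(x_+)$ is strictly closer to $\psi(o_0)$ than to $\psi(o_+)$, and the prediction is not $o_+$. The squared distance from $h^*_\psi(x_+)$ is $1/16$ for $o_+$, and at least $1/16+\rho/8$ for every other output. Since $x_+$ has probability $1/4$, we get $\mathcal E(\theta)\ge\rho/32$.

**[Small weights: the basic inequality]** From now on $\gamma\le K\sigma$, so $\gamma\le\eta$ by (4). Let $\delta^2=\mathbb E_1\|u-u_\gamma\|^2$. By (2), (10) and (H3),

$$\delta^2\le\gamma\sigma^2\le\beta\eta^2s^2.\tag{11}$$

The function $\sqrt\Phi$ is a seminorm, and $\Phi(f)\le8\,\mathbb E_1\|f\|^2$ by (6). Hence

$$\Phi(u)-\Phi(u_\gamma)=O(R\delta)=O(\eta R^2)=O(\rho^2/K).$$

We combine (7)–(10) with $Q_1(\mathbb E_1u,u)\ge Q_1^*$ and $R^4\le\rho^2/K$, and obtain

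$$8\|h(x_0)-\mathbb E_1g\|^2+S(B)+\bar S+\tfrac12\|g(B)-\bar g\|^2+\operatorname{var}(g)\le W+O(\rho^2/K).\tag{12}$$

In the next two steps we show that $\operatorname{var}(g)$ alone accounts for $W$:

$$W\le\operatorname{var}(g)+O(\rho^2/K).\tag{13}$$

**[Flattening the cloud]** Put $\omega_i=g(A_i)-\bar g$ and $\nu=\bar g-g(Z)$. Call an index $i$ *good* if

$$\|u(A_i)-u_\gamma(A_i)\|\le\eta s\qquad\text{and}\qquad S(A_i)+\|\omega_i\|^2\le\sqrt\eta\,s.$$

By (12), $\bar S+\operatorname{var}(g)=O(R^2)$. Markov's inequality, with (11) and the last bound in (4), shows that only $O(\beta N)$ indices are bad.

We have $\|u(Z)-u_\gamma(Z)\|\le2\delta$ and $\|u_\gamma(A_i)-u_\gamma(Z)\|=1-\gamma$. So for good $i$,

$$\|\nu+\omega_i\|^2=S(A_i)+\|u(A_i)-u(Z)\|^2=(1-\gamma)^2+O(\sqrt\eta\,s).$$

For large $K$ this implies $\|\nu\|\ge1/2$. Subtracting the equations of two good indices gives $\langle\nu,\omega_i-\omega_j\rangle=O(\sqrt\eta\,s)$. On the other hand, by (5), distinct good indices satisfy

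$$\|\omega_i-\omega_j\|\ge\|u(A_i)-u(A_j)\|\ge(1-\gamma)\sqrt{2(1-\eta)}\,s-2\eta s\ge(1-O(\eta))\Delta.$$

By Pythagoras' theorem, the projections of the good $\omega_i$ on $\nu^\perp\cong\mathbb R^{p-1}$ are $(1-O(\eta))\Delta$-separated. Dilating them by $1+O(\eta)$ gives $\Delta$-separated points $z_i'$ with $\|z_i'\|^2\le(1+O(\eta))\|\omega_i\|^2$.

**[Clearing the centre]** Let $J$ consist of the bad indices and of the good indices with $\|z_i'\|<R_0$. By (H2), $|J|=O(\beta N)$. Keep the points $z_i'$ with $i\notin J$ and $\|z_i'\|\le R$. Use (H1) repeatedly to complete them to a $\Delta$-separated set of $N$ points of $\mathcal S$. Each added point has norm at most $R$, so replacing a point of larger norm only lowers the cost. Therefore

$$W\le\frac{1+O(\eta)}N\sum_{i\notin J}\|\omega_i\|^2+\frac{|J|}N(s^2+\sigma^2).\tag{14}$$

It remains to recover the term $|J|s^2/N$ from the indices in $J$. If $J\neq\emptyset$, define a seminorm $\Psi$ by

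$$\Psi(f)^2=\frac1N\min_z\sum_{i\in J}\|f(A_i)-z\|^2=\frac1{2N|J|}\sum_{i,j\in J}\|f(A_i)-f(A_j)\|^2.$$

Then $\Psi(g)\ge\Psi(u)\ge\Psi(u_\gamma)-2\delta$. Also $\Psi(u_\gamma)\le s$, and (5) gives $\Psi(u_\gamma)^2\ge(1-\gamma)^2(1-\eta)s^2(|J|-1)/N$. Since $1/N\le\eta$ and $\delta\le\eta s$,

$$\frac1N\sum_{i\in J}\|\omega_i\|^2\ge\Psi(g)^2\ge\frac{|J|}Ns^2-O(\eta s^2).$$

Inserting this in (14) yields $W\le\operatorname{var}(g)+O(\eta R^2+\beta\sigma^2)$, which is (13).

**[Conclusion]** By (12) and (13), each of $\|h(x_0)-\mathbb E_1g\|$, $\sqrt{S(B)}$ and $\|g(B)-\bar g\|$ is $O(\rho/\sqrt K)$. Let $z_*=\frac12(g(Z)+g(B))$. Since $\mathbb E_1g-z_*=\frac14(\bar g-g(B))$, we have $\|h(x_0)-z_*\|=O(\rho/\sqrt K)$. The parallelogram law and the Lipschitz condition give

$$\Big\|\tilde g(z_*)-\frac{u(Z)+u(B)}2\Big\|^2=\frac{\|\tilde g(z_*)-u(Z)\|^2+\|\tilde g(z_*)-u(B)\|^2}2-\frac{\|u(Z)-u(B)\|^2}4\le\frac{S(B)}4.$$

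Finally, $\|h^*_\psi(x_0)-\psi(B)/2\|\le\rho$, so $\frac12(u(Z)+u(B))=\frac12\psi(B)+O(\gamma\rho+\delta)$. Here $\gamma\le1/K$ and $\delta\le\eta R\le\rho/\sqrt K$. Altogether,

$$v(x_0)=\tfrac12\psi(B)+O(\rho/\sqrt K).$$

Both $v(x_0)$ and $h^*_\psi(x_0)$ are within $O(R)$ of $e_0/2$. The outputs $y_\pm$ are at distance $1/4+O(R)$ from $e_0/2$, and all other outputs are at distance at least $1/2$. For large $K$, both points therefore decode to $y_+$ or $y_-$, and

$$\langle h^*_\psi(x_0),e_1\rangle=\tfrac\rho4<\tfrac38\rho<\langle v(x_0),e_1\rangle.$$

The optimal output is $y_-$ and the prediction is $y_+$. The conditional excess risk is $(\frac14+\frac\rho8)^2-(\frac14-\frac\rho8)^2=\rho/8$, so $\mathcal E(\theta)\ge\rho/16$. $\square$

### 5.3 Theorems

**Proof of Theorem 3.2.** By (3) it suffices to show that $\inf F-Q^*\lesssim\mathsf b^2$. Since $(1-c)V\preceq M_c$, we have $\mu_j(V)\lesssim j^{-r}$ and $\tau_l\lesssim l^{1-r}$. Let $\Pi$ project on the $l$ leading eigenvectors of $V$, and put $q=p-l$. In (a) and (c) we take $l=\lceil p/2\rceil$, so that $q\ge p/3$. To *round up* a number means to replace it by the least element of $\{0\}\cup\{4^j:j\in\mathbb Z\}$ that is not smaller.

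**[Bound (b)]** Apply Lemma 5.2 with $w=\Pi^\perp\psi$, with $M=D$, and with $t(y)$ equal to $\|w(y)\|$ rounded up. Then $\|g_2\|_2^2\lesssim D^{2/q}\tau_l$, and Lemma 5.1 concludes.

**[Bound (a)]** Let $k\ge p$, and let $\psi_j$ denote the coordinates of $\psi$ in the eigenbasis of $V$. Indices beyond $\dim\mathcal H_y$ are ignored. Consider the ellipsoid

$$\Big\{z:\ \sum_{l<j\le k}(j/k)^rz_j^2\le1\Big\}.$$

Its semi-axes lie in $[1,(2k/p)^{r/2}]$. Since it contains the unit ball, a volume comparison shows that a maximal 1-separated subset has size

$$M\le\prod_{l<j\le k}3(k/j)^{r/2}\le(3e^{r/2})^k.$$

Let $\lambda(y)$ be $\big(\sum_{l<j\le k}(j/k)^r\psi_j(y)^2\big)^{1/2}$ rounded up. Then $\mathbb E\lambda(Y)^2\lesssim k^{1-r}$. Choose $w(y)$ to be $\lambda(y)$ times a point of the separated set, within distance $\lambda(y)$ of $(\psi_j(y))_{l<j\le k}$. Thus

$$\|w-\Pi^\perp\psi\|_2^2\le\mathbb E\lambda(Y)^2+\tau_k\lesssim k^{1-r}.$$

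Apply Lemma 5.2 with $t(y)=a\lambda(y)$, where $a$ is $(2k/p)^{r/2}$ rounded up. For a constant $b_r$ depending only on $r$,

$$\|g_2\|_2^2\lesssim(3e^{r/2})^{6k/p}(2k/p)^rk^{1-r}\le e^{b_rk/p}k^{1-r}.$$

Choose $k=p\lceil\log(1/\gamma)/b_r\rceil$, so that $e^{b_rk/p}\lesssim1/\gamma$. Lemma 5.1 gives $\inf F-Q^*\lesssim k^{1-r}/\gamma$, as required.

**[Bound (c)]** Let $\alpha=(C_1\log D/q)^{1/2}$. If $\alpha>1$, the claim follows from (b), because $D^{1/q}\le e^3$. Otherwise let $g_2(y)$ be the Johnson–Lindenstrauss image of $\Pi^\perp u_\gamma(y)$. Then $g=(\Pi u_\gamma,g_2)$ dominates $u_\gamma$, so some 1-Lipschitz $\tilde g$ satisfies $\tilde g\circ g=u_\gamma$. Take $h=\mathbb E[g\mid X]$.

A conditional variance is half the mean squared distance between two conditionally independent copies. Therefore

$$F-Q^*=\frac{\|g-h\|_2^2-\|u_\gamma-v_\gamma\|_2^2}{1-\gamma}\le2\alpha\|\Pi^\perp(u_\gamma-v_\gamma)\|_2^2\le2\alpha\|\Pi^\perp u_\gamma\|_2^2\le2\alpha\tau_l.$$

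The last step holds because $T$ is a contraction of $L^2$. $\square$

**Proof of Theorem 3.3.** We fix $K$ as in Lemma 5.5, take $\kappa\le1/K$, and exhibit admissible parameters. Put $q=p-1$. All implied constants in this proof are absolute.

**[Case (I)]** Let $L=16000K$ and $\sigma=L\rho$. Let $N$ be the largest power of two not exceeding $(\sigma/4s)^q$. Then $\beta=1/(KL^2)$, $\beta/2\le\eta\le\beta$, $R_0\le2\rho$ and $s\le\Delta\le2s$.

Condition (H1) follows by volume, since $R_0^q+N\Delta^q\le(2\rho)^q+(\sigma/2)^q<R^q$.

For (H2), a volume comparison and $q\ge3$ bound the number of points by

$$(1+2R_0/\Delta)^q\le(5\rho/s)^q\le2(20/L)^3N=\beta N.$$

For (H3), we have $N\ge L^3/128\ge3/\eta$. The inequality $KL^3\rho^3\le\beta\eta^2s^2$ holds once $\kappa\le\beta^3/(4KL^3)$.

Lemma 5.3 gives $k\lesssim\log N\lesssim p\log(2\rho/s)$. Also $N+7\le(C\rho/s)^p$ for large $C$.

**[Case (II)]** For large $C$, the condition $p^C\le e^p$ forces $p\ge50$. Let $N$ be the largest power of two not exceeding $D^{1/32}$, so that $N\ge D^{1/64}$ and $N+7\le D$. Put

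$$\Lambda=\sqrt{\log N/q},\qquad\sigma^2=12\Lambda s^2,\qquad\lambda=\frac{\rho^2}{s^2}=\frac1{100}\sqrt{\frac{\log D}{p\log p}}.$$

Then $\frac18\sqrt{\log D/p}\le\Lambda\le\frac14\sqrt{\log D/p}\le\frac14$. It follows that $\sigma\ge2\rho$, $R\le2s$ and $\eta\le\lambda\le\Lambda$. Moreover $\beta\asymp1/\sqrt{\log p}$ and $\eta\asymp\Lambda/\sqrt{\log p}$.

For (H1), let $\zeta$ be uniform on the unit sphere of $\mathbb R^q$. For fixed $z\ne0$, the event $\langle\zeta,z\rangle>2\Lambda\|z\|$ has probability at most $e^{-2q\Lambda^2}=N^{-2}$. So some $\zeta$ avoids this event for all the given points $z\in\mathcal S$. For this $\zeta$,

$$\|R\zeta-z\|^2\ge(1-2\Lambda)(R^2+\|z\|^2)\ge(1-2\Lambda)(2+12\Lambda)s^2\ge2(1+\Lambda)s^2\ge\Delta^2.$$

For (H2), lift each point $z$ to the unit vector $\big(z,\sqrt{R_0^2-\|z\|^2}\big)/R_0$ of $\mathbb R^p$. The inner products of the lifted points are at most $1-s^2/R_0^2\le2\lambda\le1/50$. By Lemma 5.4, their number is at most

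$$8p^{2+24p\lambda^2}=8p^2D^{0.0024}\le8p^{2-C/100}N\le\beta N$$

for large $C$.

For (H3), we have $\eta\gtrsim p^{-1/2}$, so $N\ge3/\eta$ for large $C$. Also $K\sigma^3\asymp\Lambda^{3/2}s^3$ and $\beta\eta^2s^2\asymp\Lambda^2s^2(\log p)^{-3/2}$. The hypothesis on $s$ therefore gives the second inequality when $\kappa$ is small.

Lemma 5.3 gives $k\lesssim\eta^{-2}\log N\lesssim p\log p$.

**[Conclusion]** Lemma 5.5 gives conclusion 3. Since $\sum_i\xi_i=0$, the operator $V$ is block diagonal, and it equals $s^2I/(8k)$ on $\mathbb R^k$. The function $h^*_\psi$ takes values in the plane $\operatorname{span}(e_0,e_1)$. On this plane the inputs $x_\pm$ alone give $M_1\succeq I/32$, and $1/32>s^2/8$. This proves conclusion 1.

Since $M_1\preceq M_c\preceq V$, the two leading eigenvectors of every $M_c$ span this plane. So the projection of linear OEL leaves $h^*_\psi$ unchanged, which proves conclusion 2. $\square$

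**Proof of Corollary 3.4.** Multiplying $\psi$ by $a\in(0,1]$ and replacing $\theta$ by $(ah,ag,a\tilde g(\cdot/a))$ multiplies $F$, $\mathcal E$ and $M_c$ by $a^2$. For the lower bounds it is therefore enough to check that $\mu_j(M_c)\lesssim j^{-r}$. By conclusion 1 of Theorem 3.3, this always holds for $c=1$, and it holds for every $c$ if $s^2k_0^{r-1}\lesssim1$. Put

$$s_0=\kappa(p\log p)^{-(r-1)/2},\qquad\rho_0=\kappa(p\log p)^{-(r-1)/3},$$

so that $s_0\le\rho_0$ and $\rho_0^3=\kappa s_0^2$.

(i) For the upper bound, use Theorem 3.2(a) with $\gamma=\frac12(p\log p)^{-(r-1)/3}$, for which $\log(1/\gamma)\gtrsim\log p$. For the lower bound, use case (I) with $(s,\rho)=(s_0,\rho_0)$, for which $k_0\lesssim p\log p$.

(ii) Take $p_0\ge50$ such that $p^C\le e^p$ for all $p\ge p_0$. Part (i) gives the first term of the upper bound. For the second term take $\gamma=p^{-r}$. If $\log D\le p$, use (c). If $p<\log D\le rp\log p$, use (b) with $l=\lceil p/\log p\rceil$, for which $D^{1/(p-l)}\lesssim D^{1/p}$. For larger $D$ the first term is the smaller one.

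For the lower bound when $D\ge C^p$, use case (I) with $s=s_0$ and $\rho=\min\{\rho_0,\,D^{1/p}s_0/C\}$. When $D<C^p$, use case (II) with $D'=\min\{D,e^p\}$ in place of $D$, and with $s=s_0(\log p)^{-3/2}$. The condition on $s$ holds because $\log D'\ge p^{3-2r}$, which is automatic for $r\ge3/2$. In both cases $k_0\lesssim p\log p$, and $\rho$ is at least the stated rate up to constants and powers of $\log p$.

(iii) Use case (I) with $s=\rho=\kappa$. $\square$
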